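# How closely can shift counters be met in personnel rostering?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on the number of shifts of each type that an employee works make personnel rostering NP-complete. This paper asks by how much these bounds must be widened, on both sides, to obtain a roster that respects all coverage requirements and assigns at most one shift per employee per day. The linear relaxation is assumed feasible, and there are no series or succession constraints. For $s$ shift types, the worst-case answer is $\Theta(\sqrt s)$ when domain constraints are allowed. Qualifications alone force this order, and improving on it is NP-hard even for feasible instances. Without domain constraints or preferences, the worst case lies between $\Omega((s/\log s)^{1/3})$ and $O(s^{1/3}\log^6 s)$. Both upper bounds hold for any number of employees and days. The cube-root lower bound uses superpolynomially many of each.

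*Keywords:* Personnel rostering, Counter constraints, Rounding, Discrepancy

## 1. Introduction

Complexity studies in personnel rostering usually ask whether a set of constraints can be satisfied exactly (den Hartog, Hoogeveen, & van der Zanden, 2023; Nießen & Paschmanns, 2024). Smet, Brucker, De Causmaecker, and Vanden Berghe (2016) show that the answer depends on the granularity of the counters. Limits on the number of days worked fit in a flow network, whereas limits per shift type are NP-complete (Osogami & Imai, 2000). They suggest that planners consider giving up the latter. This raises the question of how much of them really has to be given up.

Existing results do not settle this question. Exact satisfaction is already NP-hard for two shifts without domain constraints, since this case contains three-colour tomography (Dürr, Guiñez, & Matamala, 2012). Rounding in the manner of Beck and Fiala (1981) violates each constraint by at most a constant, but it may leave shifts uncovered or give an employee two shifts on one day. The closest earlier work is a recent preprint (arXiv:2612.47190) on a scheduling model that contains multicolour tomography. Its polynomial time algorithm respects the hard constraints and has a logarithmic *one-sided* error in the soft ones. A ranged counter, however, has two sides.

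The present paper determines the order of the two-sided error in terms of the number of shifts $s$, exactly in one model and up to logarithmic factors in the other (Table 1). It also shows that the two-sided error can be polynomial in the size of the instance, even without domain constraints.

**Table 1.** Guarantees for rounding a fractional solution.

| | Daily constraints kept | Error in the counters | Lower bound |
|---|---|---|---|
| Beck and Fiala (1981) | no | two-sided, constant | |
| arXiv:2612.47190 | yes, in its own model | one-sided, logarithmic in the size | |
| This paper, domain constraints | yes | two-sided, $O(\sqrt s)$ | $\Omega(\sqrt s)$ |
| This paper, no domain constraints or preferences | yes | two-sided, $O(s^{1/3}\log^6 s)$ | $\Omega((s/\log s)^{1/3})$ |

The square-root bound is a fairly direct application of the recent proof of the Komlós conjecture by Guo, Fang, and Lu (2026a), simplified by Karingula and Lovett (2026). The main contribution is the exponent $1/3$.

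Section 2 defines the problem and prepares two tools. Sections 3 and 4 treat the problem with and without domain constraints, respectively. Section 5 concludes.

## 2. Rostering with a tolerance

Let $E=\{1,\dots,e\}$ be the employees, $T=\{1,\dots,t\}$ the days and $S=\{1,\dots,s\}$ the shifts. Let $\bar S_{ij}$ be the set of shifts that employee $i$ may work on day $j$. Problem $\mathcal P_3$ of Smet et al. (2016) is the following integer program, in which all bounds are integers.

$$\sum_{k\in S}x_{ijk}\le 1\qquad\forall i\in E,\ j\in T\tag{1}$$

$$d^l_{jk}\le\sum_{i\in E}x_{ijk}\le d^u_{jk}\qquad\forall j\in T,\ k\in S\tag{2}$$

$$a^l_{ik}\le\sum_{j\in T}x_{ijk}\le a^u_{ik}\qquad\forall i\in E,\ k\in S\tag{3}$$

$$x_{ijk}=0\qquad\forall i\in E,\ j\in T,\ k\in S\setminus\bar S_{ij}\tag{4}$$

$$x_{ijk}\in\{0,1\}\qquad\forall i\in E,\ j\in T,\ k\in S\tag{5}$$

A *roster* is a solution of (1), (2), (4) and (5). It has *tolerance* $\Delta$ if it satisfies the counters (3) with bounds $a^l_{ik}-\Delta$ and $a^u_{ik}+\Delta$. An instance is *fractionally feasible* if (1)–(4) has a non-negative real solution. The domain constraints (4) are *qualifications* if $\bar S_{ij}$ does not depend on $j$. They are *absent* if every $\bar S_{ij}$ equals $S$.

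A day-off is treated as an extra shift $0$, which is always permitted, and $n=s+1$. A *cell* is a pair $(i,k)\in E\times(S\cup\{0\})$, and its *total* is $\sum_jx_{ijk}$. The upper bounds below control the change in every total. They therefore also preserve the number of days worked, to within the same tolerance.

### 2.1. Halving cycles

Ranged demand is handled by *dummy* employees. A dummy may only work one given shift or be off, and has no cells.

A *cycle* is a simple cycle that alternates between employees, real or dummy, and shifts. Its edges are permitted assignments on one day. It has at most $2n$ edges. A *halving* of a family of cycles selects, for each cycle, a perfect matching between its employees and its shifts. The matching must use permitted assignments, but these need not be edges of the cycle. The *error* of the halving is the maximum, over all cells $c$, of

$$\Big|\,\#\{\text{selected pairs equal to }c\}-\tfrac12\,\#\{\text{cycle edges equal to }c\}\Big|.$$

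The following reduction uses the bitwise rounding of Lovász, Spencer, and Vesztergombi (1986).

**Lemma 1.** *If every family of cycles in a fractionally feasible instance has a halving with error at most $\eta$, then a roster with tolerance $2\eta+1$ exists.*

**Proof.** Take a fractional solution, and assume $d^u_{jk}\le e$. For each $j$ and $k$, add $d^u_{jk}-d^l_{jk}$ dummies on day $j$, who share the unused demand $d^u_{jk}-\sum_ix_{ijk}$ and are otherwise off. Each day is now a matrix with row sums one and integer column sums. Any integer matrix of permitted assignments with these sums satisfies (1), (2) and (4) once the dummies are deleted.

Write each day's matrix as a convex combination of such integer matrices. Round the weights down to multiples of $2^{-p}$, and give the remaining weight to one of the matrices. For $p$ large enough, no total changes by more than one.

Suppose that all entries are multiples of $2^{-r}$, with $r\ge1$. On each day, the odd multiples form a bipartite graph with even degrees. Decompose these graphs into cycles and take a halving. Subtract $2^{-r}$ on all cycle edges, and add $2^{1-r}$ for each selected pair. Non-negativity and the daily sums are preserved, and all entries become multiples of $2^{1-r}$. Each total changes by at most $2^{1-r}\eta$. Summing over $r=p,\dots,1$ proves the lemma. □

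### 2.2. Balancing vectors with offsets

With all offsets zero, part (a) of the next lemma is the Komlós bound of Guo et al. (2026a), with a larger constant. Section 4 needs offsets that depend on earlier choices. The proof of (a) adapts the splitting argument of Karingula and Lovett (2026), with the starting density used by Guo et al. (2026a). The proof of (b) adapts the walk of Alweiss, Liu, and Sawhney (2021).

**Lemma 2.** *Let $u_1,\dots,u_N\in\mathbb R^p$ have Euclidean norm at most one. Let each $\theta_j$ be a function of $\delta_1,\dots,\delta_{j-1}$ with values in $[-\frac12,\frac12]$. Consider the requirement*

$$\delta_j\in\{\theta_j-1,\theta_j+1\}\ \text{ for all } j,\qquad\Big\|\sum_j\delta_ju_j\Big\|_\infty\le\kappa .$$

*(a) It can be met with $\kappa=40$.*

*(b) If $\kappa\ge4\ln(4(N+p))$, a single randomised pass over the vectors meets it with probability at least $\frac12$.*

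**Proof.** (a) Write $d$ for total variation distance, and $\mu+v$ for the translate of a measure $\mu$ by $v$. The following claim is proved by induction on $N$, in all dimensions at once.

*If a compactly supported probability measure $\mu$ satisfies $d(\mu,\mu+5u_j)\le\frac15$ for all $j$, then the $\delta_j\in\{\theta_j\pm1\}$ can be chosen so that $\operatorname{mean}(\mu)+\sum_j\delta_ju_j\in\operatorname{conv}\operatorname{supp}\mu$.*

The case $N=0$ is clear. Otherwise let $v=\frac52u_N$. Define a probability measure $\nu$ on $\mathbb R^p\times\{0,1\}$ by placing $\frac12\max(\mu-v,\mu+v)$ at height $0$ and $\frac12\min(\mu-v,\mu+v)$ at height $1$. Its mean is $(\operatorname{mean}(\mu),\beta)$, where

$$\beta=\tfrac12\big(1-d(\mu,\mu+5u_N)\big)\in[\tfrac25,\tfrac12].$$

Sorting pairs of numbers does not increase their $\ell_1$ distance. Hence $\nu$ satisfies the hypothesis for the vectors $(u_j,0)$ with $j<N$. Induction yields $\delta_1,\dots,\delta_{N-1}$ such that $(y,\beta)$ is a convex combination of points of $\operatorname{supp}\nu$, where $y=\operatorname{mean}(\mu)+\sum_{j<N}\delta_ju_j$.

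The points at height $1$ have total weight $\beta$, and both moves $\pm v$ take them into $\operatorname{supp}\mu$. For a point at height $0$, at least one of the two moves does so. Thus there is an $\alpha$ with $|\alpha|\le1-\beta$ such that

$$y+\gamma u_N\in\operatorname{conv}\operatorname{supp}\mu\qquad\text{for all }\gamma\in\tfrac52[\alpha-\beta,\alpha+\beta].$$

This interval has length at least $2$, and its distance from zero is at most $\frac52(1-2\beta)\le\frac12$. It therefore meets $[\theta_N-1,\theta_N+1]$ and contains one of the two endpoints. The claim follows.

Let $\mu$ have density $f^2$, where $f(y)=\prod_i40^{-1/2}\cos(\pi y_i/80)$ on $[-40,40]^p$ and $f=0$ elsewhere. Its mean is zero. By Cauchy–Schwarz,

$$d(\mu,\mu+w)\le\|f(\cdot+w)-f\|_2\le\|\partial_wf\|_2=\pi\|w\|_2/80 .$$

This is below $\frac15$ for $\|w\|_2\le5$, so the claim proves (a).

(b) Let $Y_j=\sum_{l\le j}\delta_lu_l$ and $m_j=-\langle Y_{j-1},u_j\rangle/(2\kappa)$. If $|m_j|\le\frac12$, draw $\delta_j\in\{\theta_j\pm1\}$ with mean $m_j$. Otherwise record a failure and set $\delta_j=m_j$. For any $y$, put $y'=y-\langle y,u_j\rangle u_j/(2\kappa)$. Hoeffding's lemma and a direct expansion give

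$$\mathbb E\exp\langle y,Y_j\rangle\le\exp\big(\tfrac12\langle y,u_j\rangle^2\big)\,\mathbb E\exp\langle y',Y_{j-1}\rangle,\qquad \kappa\|y'\|_2^2\le\kappa\|y\|_2^2-\tfrac12\langle y,u_j\rangle^2 .$$

By induction, $\mathbb E\exp\langle y,Y_j\rangle\le\exp(\kappa\|y\|_2^2)$. Hence $\Pr(|\langle y,Y_j\rangle|>\kappa)\le2\exp(-\kappa/4)$ whenever $\|y\|_2\le1$. A union bound over the $N$ steps and the $p$ coordinates completes the proof. □

## 3. Counters with domain constraints

As in Smet et al. (2016), each subsection title lists the characteristics of the problem under study.

### 3.1. Multiple shifts, varying demand (range), number of shifts worked of each type (range), domain constraints, optimise preferences

Suppose that preferences are expressed by a cost $\sum c_{ijk}x_{ijk}$. Label the edges of each cycle $C$ alternately $+$ and $-$. Let $v_C$ be the vector, indexed by cells, that holds these signs and is zero elsewhere. Then $\|v_C\|_2\le\sqrt{2n}$.

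Selecting the edges of sign $\chi_C$ in each cycle is a halving with error $\frac12\|\sum_C\chi_Cv_C\|_\infty$. Lemma 2(a), with zero offsets, makes this error at most $20\sqrt{2n}$.

The choices $\chi$ and $-\chi$ have the same error and opposite effects on the cost, so one of them does not increase the cost. Neither does the first rounding step of Lemma 1, provided that the remaining weight goes to the cheapest matrix. This establishes the following theorem.

**Theorem 1.** *Every fractionally feasible instance of $\mathcal P_3$ has a roster with tolerance $40\sqrt{2s+2}+1$ whose cost is at most the optimum of the linear relaxation.*

The algorithm of Guo, Fang, and Lu (2026b) finds suitable signs, with a larger constant, in polynomial time in the unit-cost real-RAM model.

### 3.2. Multiple shifts, varying demand (exact), number of shifts worked of each type (range), qualifications, feasibility

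Let $H$ be a $\pm1$ matrix with $m\ge3$ columns. The *block* of $H$ has one day for each row $h$. It has $m$ employees, called *members*, and $2m$ shifts $K_r^+,K_r^-$, called *duties*. The index $r$ is taken modulo $m$. Member $r$ is qualified for $K_r^\pm$ and $K_{r+1}^\pm$. On day $h$, exactly one employee is required on $K_r^{H_{hr}}$ for each $r$, and none on the other duties.

In the *reference solution*, every member works half of each of the two duties available to that member on each day.

A roster has only two options on day $h$. Either every member $r$ works the duty with index $r$, written $\sigma_h=1$, or every member $r$ works the duty with index $r+1$, written $\sigma_h=-1$. The total of member $r$ on $K_r^+$, minus that member's total on $K_r^-$, then differs from its reference value by

$$\tfrac12\sum_hH_{hr}\sigma_h.\tag{6}$$

**Theorem 2.** *Let the domain constraints be restricted to qualifications.*

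*(a) For every $s\ge8$, some fractionally feasible instance has no roster with tolerance below $\sqrt s/8$.*

*(b) For some constant $c>0$, with $s$ part of the input, it is NP-hard to distinguish feasible instances from instances that have no roster with tolerance $c\sqrt s$.*

**Proof.** (a) Let $m$ be the largest power of two with $2m\le s$, and give the surplus shifts zero demand. Let $H$ be the Sylvester–Hadamard matrix of order $m$. The reference totals are integers, and they are used as exact counters. Since $\|H^\top\sigma\|_2^2=m^2$, expression (6) has absolute value at least $\sqrt m/2$ for some $r$. One of two counters is thus missed by at least $\sqrt m/4\ge\sqrt s/8$.

(b) Charikar, Newman, and Nikolov (2011) prove that, for $O(N)$ sets on $N$ elements, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt N)$. All sets may be assumed to have even size, since otherwise the discrepancy is not zero. Let $H_{hr}=+1$ exactly when element $h$ lies in set $r$. Require the total of member $r$ on $K_r^+$ to be half the size of set $r$, and leave all other counters unrestricted. The least tolerance is then half the discrepancy, and $s=O(N)$. □

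For a fixed set of shifts, the error is therefore bounded however large the workforce or long the scheduling period. It can be forced to grow as shifts are subdivided, for instance by qualification.

## 4. Counters without domain constraints

### 4.1. Multiple shifts, varying demand (range), number of shifts worked of each type (range), feasibility

When every employee may work every shift, a long cycle can be split by exchanging two assignments. Cutting alternating cycles is a known device in budgeted matching (Chekuri, Vondrák, & Zenklusen, 2011). Here each cut creates two new assignments, and these count against the upper bounds in (3).

The construction below trades a rounding error of about $\sqrt L$ against about $s/L$ such assignments per cell. The two balance at $L\approx s^{2/3}$. There can be far too many cycles to cut them all, so most are left whole and their rounding errors are passed on to other cycles.

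Let $\kappa\ge2$ be an integer for which the requirement of Lemma 2 can be met, and set

$$\ell=\lceil20\log_2(\kappa n)\rceil,\qquad\tau=\frac1{16\kappa^2\ell^3},\qquad B=\frac{16\ell^2}{\tau},\qquad L=\big\lceil(n\ell^2B^3)^{2/3}\big\rceil .$$

Then $L\ge12B$. Moreover, $\ell$ is at least each of $\log_{5/4}(2n)+2$, $\ \log_2(8n/\tau)+1$ and $\log_2n+2$.

#### 4.1.1. Pieces and switches

Fix a family of cycles, with edges signed as in Section 3.1. The *cell of an edge* always means its original employee–shift pair. Edges of dummies have no cell.

A *switch* takes two equally signed edges $a,b$ of one cycle, both with real employees, and exchanges their shift ends. The cycle falls into two vertex-disjoint alternating cycles, where two parallel edges count as a cycle. One contains the edges strictly between $a$ and $b$, and the other contains those strictly between $b$ and $a$. A *loss* is recorded at the cells of $a$ and $b$. A *gain* is recorded at each of the two new employee–shift pairs.

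A *piece* is the edge set of an original cycle, or of a cycle obtained by switches. Its vector $v_P$ holds the sign of each edge at the cell of that edge. The entries lie in $\{0,\pm1\}$, and a switch splits $v_P$ into the sum of the two new vectors.

After all switches, select the edges of some sign $\chi_P$ in each final piece $P$. This is a halving, and its error is at most

$$\tfrac12\Big\|\sum_P\chi_Pv_P\Big\|_\infty+\max_c\operatorname{losses}(c)+\max_c\operatorname{gains}(c).\tag{7}$$

Initially all cycles are *live*. At any moment, let $N$ be the number of live pieces and $\deg(c)$ the number of their edges with cell $c$. Let

$$W=\sum_c\frac{\deg(c)}{L+\deg(c)}.$$

While $N>0$, proceed as follows. If $W\le\tau N$, one piece is *retired*, which makes it final and no longer live. Otherwise a *cutting round* splits some live pieces into two live pieces each. The procedure terminates, because only finitely many splits are possible.

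#### 4.1.2. Retiring a piece

The piece to retire is one that the other live pieces can nearly reproduce. It is found by means of ridge leverage scores (Alaoui & Mahoney, 2015).

**Lemma 3.** *If $W\le\tau N$, then some live piece $P$ satisfies*

$$v_P=\sum_{Q\ne P,\ Q\text{ live}}z_Qv_Q+r\qquad\text{with}\qquad\|z\|_2^2+\|r\|_2^2/L\le2\tau .\tag{8}$$

**Proof.** Let $M=LI+\sum_Qv_Qv_Q^\top$, summed over the live pieces. Since $M$ is positive definite, $(M^{-1})_{cc}\ge1/M_{cc}=1/(L+\deg(c))$. Therefore

$$\sum_Qv_Q^\top M^{-1}v_Q=\sum_c\big(1-L(M^{-1})_{cc}\big)\le W.$$

Choose $P$ with $\rho=v_P^\top M^{-1}v_P\le\tau$, and let $y=M^{-1}v_P$. The identities $My=v_P$ and $y^\top My=\rho$ give

$$(1-\rho)v_P=Ly+\sum_{Q\ne P}\langle v_Q,y\rangle v_Q,\qquad L\|y\|_2^2+\sum_{Q\ne P}\langle v_Q,y\rangle^2=\rho-\rho^2.$$

Dividing the first equation by $1-\rho$ yields (8), with $\|z\|_2^2+\|r\|_2^2/L=\rho/(1-\rho)\le2\tau$. □

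#### 4.1.3. Cutting rounds

Every edge has a *level*, initially zero. A *scale* is a power of two $D$ with $1\le D<8n/\tau$. There are at most $\ell$ scales. A *cutting set* of scale $D$ is a non-empty set $F$ of live edges with cells, all of one sign and one level, such that:

- every cell $c$ occurring in $F$ has $D/2<\deg(c)\le D$ and at least $D/B$ edges in $F$;
- every live piece meeting $F$ has at least $(L+D)/B$ edges in $F$.

A cutting round first chooses a cutting set $F$. For each live piece $P$ meeting $F$, list $X=F\cap P$ in cyclic order and put $g=\lfloor|X|/4\rfloor$. Since $|X|\ge12$,

$$g\ge|X|/5\ge(L+D)/(5B).\tag{9}$$

One switch $(a,b)$ is made in $P$, with $a$ among positions $1,\dots,g$ of the list and $b$ among positions $2g+1,\dots,3g$. Each new piece thus contains at most $\frac45|X|$ edges of $X$. Finally, the level of every edge of $F$ is raised by one.

The next three lemmas show that the rounds can be carried out with few losses and gains.

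**Lemma 4.** *All levels remain in $\{0,\dots,\ell-1\}$.*

**Proof.** Follow a chain of splits from an original cycle to a current piece. Let $A_\lambda$ be the total size of the sets $X$ of level $\lambda$ used along this chain. An edge is used at most once per level, so $A_0\le2n$.

An edge counted in $A_{\lambda+1}$ belonged to a set $X$ of level $\lambda$ earlier in the chain, and it stayed in the chain at that split. Hence $A_{\lambda+1}\le\frac45A_\lambda$. Only levels up to $\log_{5/4}(2n)$ are therefore ever used in a cutting set. □

**Lemma 5.** *If $W>\tau N$, then a cutting set exists.*

**Proof.** Give each live edge with cell $c$ the weight $1/(L+\deg(c))$. The weights sum to $W$. Edges with $\deg(c)>4n/\tau$ weigh at most $2nN\cdot\tau/(4n)<W/2$ in total.

Classify the other edges by sign, level and the scale $D$ with $D/2<\deg(c)\le D$. There are at most $2\ell^2$ classes, so some class $F$ weighs more than $W/(4\ell^2)$.

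As long as some piece or cell has a positive but insufficient number of edges in $F$, delete those edges from $F$. Each edge of the class weighs at most $2/(L+D)$, so a deletion for a piece removes weight at most $2/B$. A deletion for a cell $c$ removes at most $(2/B)\deg(c)/(L+\deg(c))$. The total weight removed is at most

$$\frac{2N}B+\frac{2W}B<\frac{4W}{\tau B}=\frac W{4\ell^2}.$$

The remaining set is therefore non-empty, and it is a cutting set. □

**Lemma 6.** *The switches can be chosen so that, over the whole procedure, every cell has at most $\Lambda=11\ell^2B^2$ losses and at most $270\sqrt L+8$ gains.*

**Proof.** Once a cell occurs in a cutting set of scale $D$, it has at most $D$ live edges. Each of them is raised fewer than $\ell$ times, and each round of scale $D$ involving the cell raises at least $D/B$ of them. The cell is thus involved in at most $\ell B$ rounds per scale, and $\ell^2B$ rounds in all. For the bound on losses, it suffices to allow at most $11B$ losses per cell in each round. Assume that this was achieved in all earlier rounds.

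*Admissible pairs.* Call a cell *full* if it has at least $\Gamma=20n\Lambda B/L$ gains at the start of the round. An employee has as many gains as losses, hence at most $n\Lambda$. By (9), each employee therefore has at most $L/(20B)\le g/4$ full cells.

Call a pair $(a,b)$ *admissible* if its switch causes no gain at a full cell. Equally signed edges of a piece have distinct shift ends. For fixed $a$, at most $g/4$ choices of $b$ thus give the employee of $a$ a gain at a full cell. The same holds with $a$ and $b$ interchanged. Each piece meeting $F$ consequently has at least $g^2/2$ admissible pairs.

*A fractional choice.* In each such piece, spread one unit evenly over the admissible pairs. A cell has at most $D$ edges in $F$, and each is used to an extent of at most $2/g$. By (9), the fractional number of losses at the cell is at most $10B$.

Employee $i$ has at most $nD$ edges in $F$, and each has at most one partner with shift end $k$. The fractional number of gains at $(i,k)$ is thus at most

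$$nD\cdot\frac{50B^2}{(L+D)^2}\le\frac{50nB^2}{L}.$$

*Rounding the choice.* This step is the argument of Beck and Fiala (1981). Each pair contributes to four counts, namely two loss counts and two gain counts. Suppose that $f>0$ pairs have fractional values. They belong to at most $f/2$ pieces, and fewer than $f/2$ counts involve more than eight of them. The fractional values can therefore be moved, preserving these counts and the sum in every piece, until another value becomes $0$ or $1$. Repeating this step selects one admissible pair per piece and changes each count by at most eight.

The round thus causes at most $10B+8\le11B$ losses per cell. A full cell receives no further gains, so no cell ever has more than $\Gamma+50nB^2/L+8$ gains. Since $n\ell^2B^3/L\le\sqrt L$, this is at most $270\sqrt L+8$. □

#### 4.1.4. Choosing the signs

Equation (8) allows most of the rounding error of a retired piece to be passed on to pieces that retire later. A similar compensation underlies the Gram–Schmidt walk (Bansal, Dadush, Garg, & Lovett, 2018). The offsets of Lemma 2 allow all these transfers to be handled at once, so the errors of different stages do not accumulate.

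**Lemma 7.** *The final pieces have signs with $\|\sum_P\chi_Pv_P\|_\infty\le\sqrt L$.*

**Proof.** Let $P_1,P_2,\dots$ be the final pieces in order of retirement, and let $z^j,r^j$ be given by (8) for $P_j$. When $P_j$ retires, every other live piece $Q$ is a disjoint union of pieces $P_l$ with $l>j$. Put $Z_{lj}=z^j_Q$ for $P_l\subseteq Q$. Then

$$v_{P_j}=\sum_{l>j}Z_{lj}v_{P_l}+r^j.\tag{10}$$

Each original cycle has at most $n$ final pieces. List them in the leaf order of its tree of splits. Every piece ever formed is an interval of such a list, and hence a disjoint union of at most $2\ell$ dyadic intervals. Fix these decompositions. Each final piece lies in at most $\ell$ dyadic intervals.

For a dyadic interval $J$, put $w^j_J=z^j_Q$ if $J$ occurs in the decomposition of a piece $Q\ne P_j$ that is live when $P_j$ retires. Otherwise put $w^j_J=0$. Then $\|w^j\|_2^2\le2\ell\|z^j\|_2^2$. Furthermore, $\sum_{J\ni P_l}w^j_J$ equals $Z_{lj}$ for $j<l$, and zero for $j\ge l$.

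By (8), the vectors

$$u_j=\frac1{\sqrt{2\tau}}\Big(\frac{w^j}{\sqrt{2\ell}},\ \frac{r^j}{\sqrt L}\Big)$$

have norm at most one. Apply Lemma 2, taking as $\theta_l$ the number $\sum_{j<l}Z_{lj}\delta_j$ truncated to $[-\frac12,\frac12]$. The resulting $\delta$ satisfies

$$\Big\|\sum_j\delta_jw^j\Big\|_\infty\le\kappa\sqrt{4\ell\tau}=\frac1{2\ell},\qquad\Big\|\sum_j\delta_jr^j\Big\|_\infty\le\kappa\sqrt{2\tau L}\le\sqrt L .$$

Each sum $\sum_{j<l}Z_{lj}\delta_j$ consists of at most $\ell$ coordinates of the first vector. No truncation has therefore taken place. Put $\chi_{P_l}=\delta_l-\theta_l\in\{\pm1\}$. By (10),

$$\sum_l\chi_{P_l}v_{P_l}=\sum_j\delta_jr^j,$$

which proves the lemma. □

By (7) and Lemmas 6 and 7, every family of cycles has a halving with error

$$O(\sqrt L+\ell^2B^2)=O(n^{1/3}\kappa^2\ell^6+\kappa^4\ell^{12}).$$

Lemma 2(a) permits $\kappa=40$. All other steps take polynomial time, and the numbers of vectors and coordinates are polynomial in $est$. Lemma 2(b), repeated until it succeeds, therefore gives an efficient version with $\kappa=O(\log(2est))$. Lemma 1 now yields the main result.

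**Theorem 3.** *Every fractionally feasible instance of $\mathcal P_3$ with $s\ge2$ and without domain constraints has a roster with tolerance $O(s^{1/3}\log^6s)$. A roster with tolerance $s^{1/3}(\log(2est))^{O(1)}$ can be found in expected polynomial time.*

The cost guarantee of Theorem 1 cannot be added to this result. In the instance of Theorem 2(a), the qualifications can be replaced by a positive cost on unqualified assignments. The relaxation then has cost zero, and every roster of cost zero needs tolerance at least $\sqrt s/8$.

### 4.2. Multiple shifts, varying demand (exact), number of shifts worked of each type (range), feasibility

A counter with upper bound zero is a poor substitute for a qualification, because it may be violated $\Delta$ times. The constructions below make many blocks share the same few zero counters, so that some block receives few violations.

Take several blocks of one $m\times m$ matrix $H$, without their qualifications. The blocks occupy disjoint sets of days, but they may share employees and duties. There are also *home* shifts, which are not duties, and each employee *owns* some of them.

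On the days of a block, the reference solution treats the members as in Section 3.2. It places every non-member on a home that this employee owns and that no member of the block owns. Demand is exact and equals the reference coverage, so everyone works every day. Each counter ranges from the floor to the ceiling of its reference total. The instance is thus fractionally feasible.

A *home cell* consists of an employee and a home that this employee owns. A *chord cell* consists of member $r$ of a block and a duty $K_{r'}^\pm$ of that block, with $r'\notin\{r,r+1\}$. Two conditions are required.

- (C1) Every chord cell has reference total zero.
- (C2) If an employee is member $r$ of a block, then the duties $K_r^\pm$ of that block belong to no other block of which this employee is a member.

Given a roster, a *defect* at position $r$ of a block is either of the following:

- a day of the block on which member $r$ works none of $K_r^\pm,K_{r+1}^\pm$;
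- a day outside the block on which this employee works one of $K_r^\pm$.

**Lemma 8.** *Let $Z$ be the number of home cells plus the number of chord cells. A roster with tolerance $\Delta$ has at most $2\Delta Z$ defects over all blocks.*

**Proof.** The homes of an employee have zero demand on the days when that employee is a member. Their reference totals are integers that add up to the number of remaining days. The number of assignments of non-members to duties is thus at most $\Delta$ times the number of home cells.

By (C2), each defect of the second kind is such an assignment, and different defects are different assignments. In a defect of the first kind, a member works a home or a chord cell. On each day, the number of members on homes equals the number of non-members on duties. By (C1), each chord cell is used at most $\Delta$ times. Adding these three bounds proves the lemma. □

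#### 4.2.1. Instances of polynomial size

The first construction borrows the idea behind the dense graphs with large induced matchings of Alon, Moitra, and Sudakov (2013).

Let $H$ be the Sylvester–Hadamard matrix of order $m\ge4$, and let $p=\lceil100\ln m\rceil$. Choose $J_1,\dots,J_m\subseteq\{1,\dots,p\}$ with $|J_{r'}\setminus J_r|\ge p/8$ for all $r\ne r'$. Such sets exist, since uniformly random subsets fail with probability at most $m^2\exp(-p/32)<1$.

There is one block for each $y\in\{0,1\}^p$. Its member $r$ is the employee $(r,y|_{J_r})$. Its duties $K_r^\pm$ are $(r,y|_{\bar J_r},\pm)$, where $\bar J_r$ is the complement of $J_r$. Each employee owns one private home.

**Theorem 4.** *There are a constant $c>0$ and arbitrarily large fractionally feasible instances without domain constraints that have no roster with tolerance $(est)^c$.*

**Proof.** Condition (C1) holds because employees and duties carry their positions. Condition (C2) holds because $y|_{J_r}$ and $y|_{\bar J_r}$ determine $y$.

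A chord cell for positions $r,r'$ does not depend on the coordinates in $J_{r'}\setminus J_r$. Also $|J_r|\le7p/8$. Hence $Z\le3m^22^{7p/8}$. If $\Delta<\sqrt m/4$, Lemma 8 allows fewer than $2^p$ defects, so some block has none. Expression (6) applies to that block, and the proof of Theorem 2(a) gives $\Delta\ge\sqrt m/4$, a contradiction. Finally, $e$, $s$ and $t$ are polynomial in $m$. □

A logarithmic guarantee is therefore impossible for two-sided counters.

#### 4.2.2. The exponent 1/3

Reaching the exponent of Theorem 3 requires a block that withstands some defects. Put $b=m/\log_2m$. Call an array $\sigma\in\{-1,0,1\}^{m\times m}$ *regular* if it has at most $b$ zeros and $(\sigma_{hr},\sigma_{h,r+1})\ne(-1,1)$ for all $h$ and all $r$ modulo $m$.

**Lemma 9.** *For large $m$, there is an $m\times m$ sign matrix $H$ such that every regular $\sigma$ has fewer than $m/2$ zero-free columns $r$ with $|\sum_hH_{hr}\sigma_{hr}|\le2^{-26}\sqrt m$.*

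**Proof.** In a regular array, a row without zeros is constant, and a row with $z$ zeros changes value at most $3z$ times. The array is determined by its first column and at most $3b$ changes. There are thus at most $3^m(3m^2+1)^{3b}\le2^{11m}$ regular arrays.

Choose $H$ uniformly at random and fix $\sigma$. The sums in different columns are independent. For a zero-free column, the stated inequality has probability at most $2^{-26}+m^{-1/2}\le2^{-25}$. The probability that some regular array violates the lemma is therefore at most $2^{11m}\cdot2^m\cdot2^{-25m/2}<1$. □

Use this matrix $H$, and let $q=\lceil m^{3/2}\log_2m\rceil$. There are $2q$ duties $(v,\pm)$, with $v\in\{1,\dots,q\}$, and $q$ homes.

For each position $r$ and value $v$, form a set $R(r,v)$ by drawing six homes independently and uniformly. For a tuple $y\in\{1,\dots,q\}^m$ with distinct entries, let $U(y)=\bigcup_rR(r,y_r)$. Call $y$ *good* if $R(r,v)\not\subseteq U(y)$ whenever $v\ne y_r$. A given tuple fails with probability at most $mq(6m/q)^6$, which is below $\frac12$ for large $m$. Fix the sets $R(r,v)$ so that at least half of the tuples with distinct entries are good.

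The employees are all pairs $(r,y_{-r})$, where $y_{-r}$ is a tuple with distinct entries from which entry $r$ has been deleted. Similar indexing is used in coded caching (Maddah-Ali & Niesen, 2014). Employee $(r,y_{-r})$ owns the homes in $\bigcup_{r'\ne r}R(r',y_{r'})$.

Each good $y$ defines a block, with member $r$ equal to $(r,y_{-r})$ and with $K_r^\pm=(y_r,\pm)$. The homes of its members lie in $U(y)$. Every non-member disagrees with $y$ in some entry, and therefore owns a home outside $U(y)$. The reference solution is thus well defined.

**Theorem 5.** *There is a constant $c>0$ such that, for all large $s$, some fractionally feasible instance without domain constraints has no roster with tolerance $c(s/\log s)^{1/3}$.*

**Proof.** The blocks of employee $(r,y_{-r})$ differ only in entry $r$, and this entry does not occur in $y_{-r}$. This gives (C1) and (C2).

Each employee has at most $6m$ home cells and $2m$ chord cells, so $Z\le8me$. The number of blocks is at least $(e/m)(q-m+1)/2\ge eq/(4m)$. Suppose that a roster has tolerance $\Delta\le2^{-29}\sqrt m$. By Lemma 8, some block has at most

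$$\frac{64m^2\Delta}{q}\le b$$

defects.

In that block, put $\sigma_{hr}=1$ if member $r$ works one of $K_r^\pm$ on day $h$. Put $\sigma_{hr}=-1$ if that member works one of $K_{r+1}^\pm$, and $\sigma_{hr}=0$ otherwise. Only one employee works a duty with index $r+1$ on each day, so $\sigma$ is regular.

At least $m-b\ge m/2$ positions have no defect. The column of such a position $r$ is zero-free, and (6) holds with $\sigma_{hr}$ in place of $\sigma_h$. Every total is within $\Delta+\frac12$ of its reference value. For large $m$, it follows that

$$\Big|\sum_hH_{hr}\sigma_{hr}\Big|\le4\Delta+2\le2^{-26}\sqrt m .$$

This contradicts Lemma 9.

Given $s$, take the largest $m$ with $3q\le s$, and give the surplus shifts zero demand. Then $\sqrt m=\Theta((s/\log s)^{1/3})$. □

## 5. Conclusions and future research

Shift-level counters make $\mathcal P_3$ intractable, but they can be met approximately whenever its linear relaxation is feasible. The necessary tolerance is bounded in terms of the number of shifts alone. It has order $\sqrt s$ when qualifications or general domain constraints are present. When there are neither domain constraints nor preferences, it has order $s^{1/3}$, up to logarithmic factors. Interchangeable employees thus lower the exponent, although the error remains polynomial in $s$.

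These results are asymptotic, and the constants are too large to guide a ward with three shifts. The exact tolerance for small $s$ would be of direct practical use.

The logarithmic gap between Theorems 3 and 5 remains open. So does the question whether the first bound of Theorem 3 can be attained in polynomial time. The instances of Theorem 5 have superpolynomially many employees and days, and the best exponent for instances of polynomial size is not determined here. Finally, the rounding treats the feasibility of each day separately, so series and succession constraints will require other methods.

## References

*Achieving fairness with hard constraints in scheduling, matching, and matroid intersection*. Preprint, arXiv:2612.47190.

Alaoui, A. E., & Mahoney, M. W. (2015). Fast randomized kernel ridge regression with statistical guarantees. In *Advances in Neural Information Processing Systems 28*.

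Alon, N., Moitra, A., & Sudakov, B. (2013). Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society, 15*(5), 1575–1596.

Alweiss, R., Liu, Y. P., & Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. In *Proceedings of STOC 2021*.

Bansal, N., Dadush, D., Garg, S., & Lovett, S. (2018). The Gram–Schmidt walk: A cure for the Banaszczyk blues. In *Proceedings of STOC 2018*.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics, 3*(1), 1–8.

Charikar, M., Newman, A., & Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. In *Proceedings of SODA 2011*.

Chekuri, C., Vondrák, J., & Zenklusen, R. (2011). Multi-budgeted matchings and matroid intersection via dependent rounding. In *Proceedings of SODA 2011*.

den Hartog, S. J. M., Hoogeveen, H., & van der Zanden, T. C. (2023). On the complexity of Nurse Rostering problems. *Operations Research Letters, 51*(5), 483–487.

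Dürr, C., Guiñez, F., & Matamala, M. (2012). Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard: A solution to the 2-atom problem in discrete tomography. *SIAM Journal on Discrete Mathematics, 26*(1), 330–352.

Guo, S., Fang, E. X., & Lu, J. (2026a). Vector balancing via directional total variation. arXiv:2609.11189.

Guo, S., Fang, E. X., & Lu, J. (2026b). Vector balancing in polynomial time. arXiv:2609.23540.

Karingula, S. R., & Lovett, S. (2026). An elementary proof of the Komlós conjecture. arXiv:2609.20979.

Lovász, L., Spencer, J., & Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European Journal of Combinatorics, 7*(2), 151–160.

Maddah-Ali, M. A., & Niesen, U. (2014). Fundamental limits of caching. *IEEE Transactions on Information Theory, 60*(5), 2856–2867.

Nießen, F., & Paschmanns, P. (2024). The days on days off scheduling problem. arXiv:2410.23056.

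Osogami, T., & Imai, H. (2000). Classification of various neighborhood operations for the nurse scheduling problem. In *Algorithms and computation*, Lecture Notes in Computer Science, vol. 1969 (pp. 72–83). Springer.

Smet, P., Brucker, P., De Causmaecker, P., & Vanden Berghe, G. (2016). Polynomially solvable personnel rostering problems. *European Journal of Operational Research, 249*(1), 67–75.
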